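\documentclass[pra,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Supplemental Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\kF}{\kappa^{FQ}}
\newcommand{\kP}{\kappa^{PQ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\bP}{\boldsymbol{P}}

\begin{document}

\title{Exponential concentration of quantum kernels from local expressivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum kernel methods fail when kernel values concentrate exponentially in the number of qubits $n$. Thanasilp, Wang, Cerezo and Holmes proved that this happens when the embedded states are exponentially close to a $2$-design on all $n$ qubits. We show that, for the fidelity kernel, expressivity of the individual encoding gates is enough. For $L$ layers of gates carrying independent features, separated by arbitrary entangling operations, we bound the kernel by a product of single-block quantities raised to the power $1-(1-1/L)^L\geq 1-1/e$. This power is optimal for every $L$. A fixed encoding gate causes exponential concentration for all entanglers if and only if its distance from a local $2$-design is below the largest possible value. For data re-uploading with randomly initialized local gates, we prove a bound for every pair of inputs and all entanglers, even data-dependent ones. It is attained by tensor-product embeddings, and it determines the bandwidth at which concentration sets in.
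\end{abstract}

\maketitle

\section{Introduction}

Quantum kernel methods embed data in quantum states and learn from the similarities between these states. Training is a convex problem, but the similarities must first be measured. If they differ from a fixed value by exponentially small amounts, polynomially many shots reveal almost nothing about the data. This difficulty was noticed in Refs.~\cite{huang,kubler} and studied systematically by Thanasilp, Wang, Cerezo and Holmes~\cite{twch}.

Theorem~1 of Ref.~\cite{twch} traces concentration to expressivity. It bounds the variance of the kernel by the distance $\eps$ between the embedded states and a $2$-design, and gives exponential concentration when $\eps$ is exponentially small. This is a demanding hypothesis on a $4^n$-dimensional matrix. Many concentrated embeddings lie at the opposite extreme, with $\eps$ exponentially close to its maximum. Ref.~\cite{twch} treats tensor-product embeddings separately, and voices the expectation that unstructured entangling layers can only strengthen their concentration.

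Here we replace the global hypothesis by a hypothesis on single gates, and assume nothing about the entangling layers. We also determine how much these layers can weaken concentration. Suitably designed entanglers cost a factor $1-1/e$ in the exponent of our bound, and no entanglers cost more. When the encoding gates are surrounded by random local gates, entanglers cost nothing, which confirms the expectation of Ref.~\cite{twch} for the mean kernel in that setting. Table~\ref{tab} summarizes the results.

Our approach is related to work on the output purity of product channels~\cite{king02,fg,lw,pairing}, which concerns one layer, and on noisy circuits~\cite{mele,shao,baumann}, which concerns single-qubit noise. Appendix~\ref{app:related} explains what these works already imply and which ideas we take from them.

\begin{table}[h]
\begin{tabular}{||l|l|l||}
\hline
Hypothesis & Bound on $\Var[\kF]$ & Result\\
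\hline\hline
Global expressivity $\eps$ & $\beta+2\eps\sqrt\beta+\eps^2$ & Ref.~\cite{twch}, Theorem 1\\
Global expressivity $\eps$ & $\beta+\beta\eps/2+\eps^2/4$ & Proposition~\ref{prop:global}\\
Local expressivities $\eps_j$, any entanglers & $\prod_j (d_j^{-1}+\eps_j^L)^{1-1/e}$ & Theorem~\ref{thm:local}\\
Re-uploading, random frames, any data & $\E_{x,x'}\prod_j [d_j^{-1}+(1-d_j^{-1})|q_j|^L]$ & Theorem~\ref{thm:reupload}\\
\hline
\end{tabular}
\caption{\textbf{Summary of results.} Here $\beta\approx 2/4^n$, $d_j$ is the dimension of block $j$, and $L$ is the depth. The last bound holds on average over the frames.}
\label{tab}
\end{table}

\section{Results}

\subsection{Framework}

An embedding maps an input $x$ to an $n$-qubit state $\rho(x)$. The fidelity and projected kernels are
\begin{equation}
\kF(x,x')=\Tr[\rho(x)\rho(x')],\qquad
\kP(x,x')=\exp\Big(-\gamma\sum_{k=1}^n\|\rho_k(x)-\rho_k(x')\|_2^2\Big),
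\end{equation}
where $\rho_k$ is the state of qubit $k$ and $\gamma>0$. Unless stated otherwise, $x$ and $x'$ are independent and identically distributed. Following Ref.~\cite{twch}, a kernel is \emph{exponentially concentrated} if there are a number $\mu$ and some $G\leq e^{-\Omega(n)}$ such that
\begin{equation}\label{eq:conc}
\Pr\big[|\kappa(x,x')-\mu|\geq\delta\big]\leq G/\delta^2\qquad\text{for all }\delta>0 .
\end{equation}
By Chebyshev's inequality, any upper bound on $\Var[\kappa]$ can serve as $G$, with $\mu=\E[\kappa]$. Since $0\leq\kappa\leq1$, so can any upper bound on $\E[\kappa]$.

The expressivity measure of a random pure state $\rho$ in dimension $d$ is
\begin{equation}
\eps(\rho)=\big\|\E[\rho\otimes\rho]-\beta\,\Pi_{\rm sym}\big\|_1,\qquad \beta=\frac{2}{d(d+1)},
\end{equation}
where $\Pi_{\rm sym}$ projects onto the symmetric subspace. It ranges from $0$, for a $2$-design, to $\eps^{\max}=2(1-\beta)$, for a constant state. With $d=2^n$ and $\tilde\beta=3/(2d+2)$, Theorem~1 of Ref.~\cite{twch} gives Eq.~\eqref{eq:conc} with
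\begin{equation}\label{eq:old}
G=\beta+2\eps\sqrt\beta+\eps^2\quad\text{for }\kF,\qquad G=4\gamma n(\tilde\beta+\eps)\quad\text{for }\kP .
\end{equation}
Throughout, $\psi$ denotes the density matrix of a pure state, and $\langle X,Y\rangle=\Tr[X^\dagger Y]$.

\subsection{Why global expressivity is not enough}

We first sharpen Eq.~\eqref{eq:old} in its full generality.

\begin{proposition}[Global-expressivity-induced concentration]\label{prop:global}
For every ensemble of pure $n$-qubit states,
\begin{equation}
\Var[\kF]\leq\E[(\kF)^2]\leq\beta+\frac{\beta\eps}{2}+\frac{\eps^2}{4},\qquad
\Var[\kP]\leq\gamma n(\tilde\beta+\eps).
\end{equation}
For each $p\in[0,1]$ there is an ensemble with $\eps=2p(1-\beta)$ and $\Var[\kF]\geq p^2(1-p^2)(1-2^{-n})^2$.
\end{proposition}

The coefficient $1/4$ is therefore optimal. Moreover, an upper bound on $\eps$ alone forces an exponentially small variance only if it is itself exponentially small. This misses simple cases. Take any pure state, apply $\one$, $X$ or $Z$ to each qubit according to a uniform ternary feature, and then apply any fixed unitary. There are at most $3^n$ output states, so $\eps\geq2-4(3/4)^n$ by Eq.~\eqref{eq:overlap} below, and Eq.~\eqref{eq:old} is vacuous. Yet $\E[\kF]\leq(5/9)^n$, as the next theorem shows.

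\subsection{Local sources of exponential concentration}

\subsubsection{Local-expressivity-induced concentration}

Divide the qubits into $m$ blocks of dimensions $d_1,\dots,d_m$, and consider the embedding
\begin{equation}\label{eq:model}
\rho(x)=\WC_L\circ\SC_L(x)\circ\cdots\circ\WC_1\circ\SC_1(x)(\rho_0).
\end{equation}
Here $\SC_l(x)$ is conjugation by $\bigotimes_{j}u_{lj}(x)$. The encoding gates $u_{lj}(x)$ are independent, and each is distributed as a random unitary $u_j$ on block $j$. The initial state $\rho_0$ is arbitrary. The \emph{entanglers} $\WC_l$ are arbitrary unital channels on all $n$ qubits, such as unitary circuits of any depth, with or without unital noise.

All quantities in our bound refer to a single block. Its \emph{local expressivity} is
\begin{equation}
\eps_j=\max_\psi\,\eps(u_j\psi u_j^\dagger)\ \leq\ \eps_j^{\max}=2-\frac{4}{d_j(d_j+1)} .
\end{equation}
Let $\Phi_j(X)=\E[u_jXu_j^\dagger]$ and $T_j=\Phi_j^\dagger\Phi_j$. Let $\lambda_j^2$ be the largest eigenvalue of $T_j$ on traceless operators, and put
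\begin{equation}
\nu_j(r)=\max_\psi\,\langle\psi,T_j^r(\psi)\rangle .
\end{equation}
This is the largest mean kernel of the isolated block after $r$ independent gates, every second one inverted. We call $u_j$ \emph{$r$-narrow} if, for some fixed unitary $w$, all eigenphases of $w^\dagger u_j$ lie in $[-\pi/(8r),\pi/(8r)]$ almost surely. Finally, let $g_j(r)$ be the smallest of
\begin{equation}\label{eq:g}
\text{(a)}\ \ \frac{2+\nu_j(3r)}{3},\qquad
\text{(b)}\ \ \frac1{d_j}+\Big(1-\frac1{d_j}\Big)\lambda_j^{2r},\qquad
\text{(c)}\ \ \nu_j(r),\ \text{ if $u_j$ is $r$-narrow}.
\end{equation}

\begin{theorem}[Local-expressivity-induced concentration]\label{thm:local}
For the embedding in Eq.~\eqref{eq:model} and every integer $r\geq1$,
\begin{equation}\label{eq:main}
\Var[\kF]\leq\E[\kF]\leq G:=\Big[\prod_{j=1}^m g_j(r)\Big]^{1-(1-1/r)^L},
\end{equation}
so Eq.~\eqref{eq:conc} holds with this $G$. In particular,
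\begin{equation}\label{eq:eps}
\E[\kF]\leq\prod_{j=1}^m\Big(\frac1{d_j}+\eps_j^L\Big)^{1-1/e}
\qquad\text{and}\qquad
\E[\kF]\leq\exp\Big(-\frac1{12}\sum_{j=1}^m(\eps_j^{\max}-\eps_j)\Big).
\end{equation}
\end{theorem}

Equation~\eqref{eq:old} needs the global measure to be exponentially close to its minimum. For blocks of bounded size, Eq.~\eqref{eq:eps} only needs the local measure to stay away from its maximum. The ternary example has $\lambda_j=1/3$ and $g_j(1)=5/9$. The practical consequence is the one identified in Ref.~\cite{twch}. By a union bound, Loschmidt echo tests on $N_s$ pure data states, with $N$ shots per pair, return the identity as the Gram matrix with probability at least $1-NN_s^2G/2$.

Independence is only needed conditionally on an auxiliary variable (Appendix~\ref{app:ext}), so overlapping gates can also be treated. Consider a hardware efficient embedding with $2L$ layers, each made of rotations $e^{-ix_{lk}X_k/2}$ on all qubits followed by controlled-$Z$ gates along a chain. If the features are independent with a common symmetric distribution, and $c=\E[\cos x_{lk}]$, then for every initial state
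\begin{equation}\label{eq:hee}
\E[\kF]\leq\Big(\frac{5+c^{6L}}{6}\Big)^{(1-1/e)\lfloor n/3\rfloor}.
\end{equation}
For Gaussian features of variance $s^2$ this is $\exp(-\Omega(n\min\{1,Ls^2\}))$.

The theorem has a converse.

\begin{corollary}[Criterion for concentration]\label{cor:iff}
\leavevmode
\begin{enumerate}
\item Fix a random unitary $u$ on $b$ qubits that is not almost surely constant up to a phase, and use it on all $m=n/b$ blocks, at any depth $L\geq1$. Then $\kF$ is exponentially concentrated for all initial states and entanglers if and only if $\eps_1<\eps_1^{\max}$.
\item Suppose that all blocks have at most $b$ qubits and that $\Phi_j^\dagger=\Phi_j$, as holds when $u_j^\dagger$ is distributed as $u_j$. With $\Delta=\sum_j(1-\nu_j(L))$,
\begin{equation}
e^{-2b\Delta}\leq\sup_{\rho_0,\WC_1,\dots,\WC_L}\E[\kF]\leq e^{-\Delta/5}.
\end{equation}
\end{enumerate}
\end{corollary}

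\subsubsection{Entangler-induced loss of concentration}

The power in Eq.~\eqref{eq:main} is exact.

\begin{theorem}[Optimality of the exponent]\label{thm:sharp}
Fix integers $r,L\geq1$ and $\theta\in(0,1)$, and let $\alpha=1-(1-1/r)^L$. There are a block size $b$ and a random $b$-qubit Pauli gate such that, whenever $r^L$ divides $m$ and $n=mb$,
\begin{enumerate}
\item $\prod_jg_j(r)\leq2^{-(1-\theta)n}$;
\item for a suitable initial state and suitable unitary entanglers, each made of $O(n)$ gates of bounded size, $\kF\in\{0,1\}$ and $\Pr[\kF=1]\geq2^{-\alpha n}$.
\end{enumerate}
Hence $\alpha$ cannot be replaced by a larger number in Theorem~\ref{thm:local}, either in the bound on the mean or in the tail bound. If $r=L$, the same gates without entanglers give $\E[\kF]\leq2^{-(1-\theta)n}$.
\end{theorem}

Entanglers can thus raise both the mean and the variance of the kernel from about $2^{-n}$ to about $2^{-(1-1/e)n}$. They do so by compressing the data already encoded into a few blocks, on which later gates add no entropy.

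\subsection{Parameterized quantum kernels with data re-uploading}

We now drop all assumptions on the data and let every layer upload the same features. Some genericity is needed, since uploads can cancel: $e^{-ixX}Ze^{-ixX}=Z$. We take $\rho(x)=U(x)\rho_0U(x)^\dagger$ with
\begin{equation}\label{eq:reupload}
U(x)=W_L(x)S_L(x)\cdots W_1(x)S_1(x)W_0(x),\qquad S_l(x)=\bigotimes_{j=1}^mA_{lj}\,u_j(x)\,B_{lj}.
\end{equation}
The unitaries $W_l(x)$ and $u_j(x)$ are arbitrary functions of $x$. The \emph{frames} $A_{lj},B_{lj}$ are drawn once, independently, from unitary $2$-designs on their blocks, and are shared by all inputs. They may be random single-qubit Clifford gates, or trainable single-qubit gates at a Haar-random initialization. For a pair of inputs define
\begin{equation}
q_j=\frac{|\Tr[u_j(x')^\dagger u_j(x)]|^2-1}{d_j^2-1}.
\end{equation}

\begin{theorem}[Re-uploading-induced concentration]\label{thm:reupload}
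For the embedding in Eq.~\eqref{eq:reupload} and every pair $x,x'$,
\begin{equation}\label{eq:exact}
\E_{A,B}[\kF(x,x')]\leq\prod_{j=1}^m\Big[\frac1{d_j}+\Big(1-\frac1{d_j}\Big)|q_j|^L\Big].
\end{equation}
Suppose in addition that $\rho_0$ is pure and all $q_j\geq0$. Then equality holds if all $W_l=\one$ and $\rho_0$ is a product over the blocks. For any data-independent $W_l$,
\begin{equation}\label{eq:lower}
\E_{A,B}[\kF(x,x')]\geq\max\Big\{2^{-n},\ \prod_{j}\Big|\frac{\Tr[u_j(x')^\dagger u_j(x)]}{d_j}\Big|^{2L}\Big\}.
\end{equation}
\end{theorem}

This also yields concentration for fixed embeddings. Take any data distribution, and let $\bar G$ be the average over $x,x'$ of the right side of Eq.~\eqref{eq:exact}. By Markov's inequality, Eq.~\eqref{eq:conc} holds with $G=\bar G^{1/2}$ for all frames outside a set of probability at most $\bar G^{1/2}$.

\begin{corollary}[Bandwidth threshold]\label{cor:band}
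Let the blocks be single qubits with $u_k(x)=e^{-isx_kX/2}$, let $\rho_0$ be pure, and let the $W_l$ be data independent. If $t_k=s(x_k-x_k')$ satisfies $|t_k|\leq\pi/2$ for all $k$, then
\begin{equation}
\exp\Big(-\min\Big\{n,\,L\sum_kt_k^2\Big\}\Big)\leq\E_{A,B}[\kF(x,x')]\leq\exp\Big(-\frac1{10}\sum_k\min\{1,Lt_k^2\}\Big).
\end{equation}
\end{corollary}

Suppose that $0<s\leq1$ and that $x,x'\in[0,1]^n$ differ by $\Omega(1)$ in $\Omega(n)$ coordinates. The mean kernel is then $\exp(-\Theta(n\min\{1,Ls^2\}))$, whatever the entanglers. It is exponentially small exactly when $s=\Omega(L^{-1/2})$, and at least inverse polynomial exactly when $s=O(\sqrt{\log n/(nL)})$.

\section{Discussion}

Exponential concentration of the fidelity kernel does not require an embedding that resembles a design. It can be certified from the encoding gates alone, and the contributions of different blocks and layers accumulate whatever lies between them. In the models studied here, redesigning the entanglers cannot remove it. One must weaken the encoding or, in the setting of Theorem~\ref{thm:local}, use correlations between the features.

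Three limitations remain. First, for the projected kernel we only improve a constant, and no analogue of Theorem~\ref{thm:local} is possible. Indeed, apply Haar-random single-qubit gates to a collection of Bell pairs and one unentangled qubit. All $\eps_j$ vanish, but at fixed $\gamma$ the projected kernel has a non-degenerate distribution that does not depend on $n$. Second, Theorem~\ref{thm:reupload} covers most frames but not a prescribed choice of frames. Third, Theorem~\ref{thm:sharp} uses blocks of large constant size, and we have not determined the optimal exponent for single-qubit blocks.

\appendix

\section{Related work}\label{app:related}

\subsection{Exponential concentration in quantum kernels}

K\"ubler, Buchholz and Sch\"olkopf~\cite{kubler} studied fidelity kernels through the purity of the mean state, which is also our starting point. Ref.~\cite{twch} bounds the variance by a product of single-qubit expressivities for one layer acting on a product state. Ref.~\cite{suzuki} treats alternating layered circuits whose blocks form designs. Bandwidth tuning was developed in Refs.~\cite{sw,canatar}. Ref.~\cite{florez} studies its dependence on depth, analytically for a separable encoding and numerically for others. See Ref.~\cite{review} for a survey.

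\subsection{Output purity of product channels}

For $L=1$, bounding $\E[\kF]$ means bounding the output purity of $\bigotimes_j\Phi_j$. King~\cite{king02} solved this for qubit blocks. Entry (b) of Eq.~\eqref{eq:g} is the bound of Fukuda and Gour~\cite[Theorem~10]{fg}. Dimension-dependent exponential decay for general channels follows from Ref.~\cite{lw}. Recently, Ref.~\cite{pairing} proved weak multiplicativity with the optimal exponent $1/2$ (see its Corollary~6.3). For purity this states that every channel $\Omega$ satisfies
\begin{equation}\label{eq:weak}
\max_\sigma\Tr[\Omega^{\otimes m}(\sigma)^2]\leq\Big(\max_\sigma\Tr[\Omega(\sigma)^2]\Big)^{m/2}.
\end{equation}
For identical blocks, Eq.~\eqref{eq:weak} and our Supplemental Lemma~\ref{lem:eps} give the second bound of Eq.~\eqref{eq:eps} with a better constant, and hence the sufficiency in Corollary~\ref{cor:iff}(1). We therefore do not claim dimension-free decay for one layer as new. Entries (a) and (c) come from a different argument, specific to mixtures of unitaries. For narrow gates, entry (c) raises the exponent in Eq.~\eqref{eq:weak} from $1/2$ to the exact value $1$.

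Applied to one layer of a deep circuit, these results do not improve with $L$. In the Gaussian example after Eq.~\eqref{eq:hee}, one layer gives only $\exp(-O(ns^2))$. When $s^2=1/L$ and $L\geq n$ this is a constant, whereas Theorem~\ref{thm:local} gives $e^{-\Omega(n)}$.

\subsection{Noisy circuits}

Mele \emph{et al.}~\cite{mele} proved noise-induced concentration of fidelity kernels at any depth. For $L$ layers of single-qubit depolarizing noise with parameter $q$, separated by arbitrary unitaries, King's hypercontractivity theorem~\cite{king14} bounds the purity by $2^{-n(1-q^{2L})/(1+q^{2L})}$~\cite[Lemma~9]{shao}. Ref.~\cite{baumann} uses a related recursion. For identical single-qubit blocks, that method gives an exponent of the same order as Theorem~\ref{thm:local}, in some regimes with a better constant. Theorem~\ref{thm:local} covers unequal blocks of any dimension, with a power that is optimal and independent of the dimensions. It also covers gates with $\lambda_j=1$, such as those behind Eq.~\eqref{eq:hee}.

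\subsection{Sources of the techniques}

Iterating an interpolation inequality, as in Appendix~\ref{app:local}, is Nash's method~\cite{nash}, brought to quantum channels in Ref.~\cite{kt}. Appendix~\ref{app:sharp} combines small-bias sets of Pauli operators~\cite{as} with reversible compression as in algorithmic cooling~\cite{sv}. Appendix~\ref{app:reupload} uses twirling~\cite{eaz} and the orthogonality of Pauli paths~\cite{paths}.

\section{Preliminaries on tensor products of channels}

We regard superoperators as operators for the inner product $\langle\cdot,\cdot\rangle$, and write $\preceq$ for the resulting semidefinite order. For a completely positive map $\Psi$ with square Kraus operators $K_i$, define
\begin{equation}
F(\Psi)=\max_\sigma\sum_i|\Tr[\sigma K_i]|^2=\max_\psi\,\langle\psi,\Psi(\psi)\rangle ,
\end{equation}
where $\sigma$ ranges over all states. The two maxima agree because the first function is convex and equals the second on pure states. If $\Psi\succeq0$, then $\sigma\mapsto\langle\sigma,\Psi(\sigma)\rangle$ is convex too, so
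\begin{equation}\label{eq:mixed}
\langle\sigma,\Psi(\sigma)\rangle\leq F(\Psi)\qquad\text{for every state }\sigma .
\end{equation}
We write $\DC_q(X)=qX+(1-q)\Tr[X]\one/d$ for the depolarizing channel.

\begin{lemma}\label{lem:tensor}
Let $\Psi$ be completely positive with $\Psi\succeq0$.
\begin{enumerate}
\item If $\Lambda(X)=\E[PXP]$ for a bounded random matrix $P\geq0$, then $F(\Lambda\otimes\Psi)\leq F(\Lambda)F(\Psi)$.
\item If $0\leq q\leq1$, then $F(\DC_q\otimes\Psi)\leq[1/d+(1-1/d)q]\,F(\Psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be a pure bipartite state with marginals $\psi_1,\psi_2$. Since $P\geq0$, we can write $\Tr_1[(P\otimes\one)\psi]=\Tr[\psi_1P]\,\sigma_P$ for some state $\sigma_P$. Hence
\begin{equation}
\langle\psi,(\Lambda\otimes\Psi)(\psi)\rangle=\E\sum_i|\Tr[\psi(P\otimes K_i)]|^2
=\E\Big[\Tr[\psi_1P]^2\sum_i|\Tr[\sigma_PK_i]|^2\Big]\leq F(\Lambda)F(\Psi).
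\end{equation}
For the second part, which is a form of the bound in Ref.~\cite{fg}, write $\DC_q=q\,\id+(1-q)\DC_0$. The first part gives $F(\id\otimes\Psi)\leq F(\Psi)$. By Eq.~\eqref{eq:mixed}, $\langle\psi,(\DC_0\otimes\Psi)(\psi)\rangle=\langle\psi_2,\Psi(\psi_2)\rangle/d\leq F(\Psi)/d$.
\end{proof}

\begin{lemma}\label{lem:layer}
Every $n$-qubit state $\sigma$ satisfies $\langle\sigma,(\bigotimes_jT_j^r)(\sigma)\rangle\leq\prod_jg_j(r)$.
\end{lemma}

\begin{proof}
Fix a block and drop its index. As $\Phi$ is an average of isometries, $0\preceq T\preceq\id$. For an integer $k\geq1$, let $v=u_1^\dagger u_2\cdots u_{2k-1}^\dagger u_{2k}$, where the $u_i$ are now independent copies of the gate. Since $T^k$ is self-adjoint,
\begin{equation}\label{eq:word}
T^k(X)=\E[vXv^\dagger]=\E[v^\dagger Xv].
\end{equation}
For each entry of Eq.~\eqref{eq:g} we construct a map $\Lambda\succeq T^r$ to which Supplemental Lemma~\ref{lem:tensor} applies, with that entry as the factor.

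(a) Take $\Lambda=(2\,\id+T^{3r})/3$. It dominates $T^r$ because $t\leq(2+t^3)/3$ for $t\geq0$, and $F(\Lambda)=(2+\nu(3r))/3$. Take $k=3r$, let $\omega$ be an independent uniform phase, and put
\begin{equation}
P=\sqrt{\tfrac23}\,\Big(\one+\frac{\omega v+\bar\omega v^\dagger}{2}\Big)\geq0 .
\end{equation}
Averaging over $\omega$ and using Eq.~\eqref{eq:word} gives $\E[PXP]=\frac23X+\frac16\E[vXv^\dagger+v^\dagger Xv]=\Lambda(X)$.

(b) Take $\Lambda=\DC_{\lambda^{2r}}$. It dominates $T^r$ because $T$ fixes $\one$ and is at most $\lambda^2$ on traceless operators.

(c) Take $\Lambda=T^r$ and $k=r$. The largest absolute eigenphase of a unitary is the largest Euclidean angle through which it moves a unit vector, so it is subadditive under products. The fixed unitary $w$ cancels in each product $u_i^\dagger u_{i+1}$. Thus $v=e^{iH}$ with $\|H\|_\infty\leq\pi/4$. With a uniform random sign, $P=\cos H\pm\sin H$ is positive semidefinite, and $\E[PXP]=\frac12\E[vXv^\dagger+v^\dagger Xv]=\Lambda(X)$.

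On each block choose the map $\Lambda_j$ that gives $g_j(r)$. These maps are completely positive and satisfy $0\preceq T_j^r\preceq\Lambda_j$, so $\bigotimes_jT_j^r\preceq\bigotimes_j\Lambda_j$. Apply Eq.~\eqref{eq:mixed} to $\bigotimes_j\Lambda_j$, and remove one block at a time with Supplemental Lemma~\ref{lem:tensor}.
\end{proof}

\section{Proof of Proposition~\ref{prop:global}: Global-expressivity-induced concentration}

\begin{proof}
\underline{Fidelity kernel:} The state $M=\E[\rho\otimes\rho]$ is supported on the symmetric subspace, which has dimension $1/\beta$. Write its eigenvalues there as $\mu_i=\beta+a_i$. Then $a_i\geq-\beta$, the positive $a_i$ sum to $\eps/2$, and the negative ones sum to $-\eps/2$. Therefore
\begin{equation}
\E[(\kF)^2]=\Tr[M^2]=\beta+\sum_ia_i^2\leq\beta+\frac{\eps^2}{4}+\frac{\beta\eps}{2}.
\end{equation}
For later use, we record that
\begin{equation}\label{eq:overlap}
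\eps=2-2\sum_i\min\{\mu_i,\beta\}\geq2-2\beta\operatorname{rank}M .
\end{equation}
The largest $\mu_i$ is at least $\beta$. Hence $\eps\leq\eps^{\max}$, with equality exactly when $M$ has rank one, that is, when $\rho$ is almost surely constant.

Now let $\rho$ be a fixed state with probability $p$, and Haar random otherwise. Then $\eps=2p(1-\beta)$. The conditional mean of $\kF$ is $1$ if both states are the fixed one, which has probability $p^2$, and it is $2^{-n}$ otherwise. The variance of this conditional mean is the claimed lower bound.

\underline{Projected kernel:} Let $\mathbb{F}_k$ swap the two copies of qubit $k$. Since $\beta\Tr[\Pi_{\rm sym}\mathbb{F}_k]=(d/2+2)/(d+1)=\frac12+\tilde\beta$,
\begin{equation}
\E\|\rho_k(x)-\rho_k(x')\|_2^2=2\,\E\|\rho_k-\E\rho_k\|_2^2\leq2\,\E\|\rho_k-\one/2\|_2^2=2\Tr[M\mathbb{F}_k]-1\leq2(\tilde\beta+\eps).
\end{equation}
By Cauchy--Schwarz, $(1-e^{-t})^2\leq t\int_0^te^{-2s}ds\leq t/2$. Thus $\Var[\kP]\leq\E[(1-\kP)^2]\leq\gamma n(\tilde\beta+\eps)$.
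\end{proof}

\section{Proof of Theorem~\ref{thm:local}: Local-expressivity-induced concentration}\label{app:local}

We first relate the quantities in Eq.~\eqref{eq:g} to the local expressivity.

\begin{lemma}\label{lem:eps}
We have $\lambda_j^2\leq\eps_j$ and, for all $r\geq1$, $\nu_j(r)\leq1-(\eps_j^{\max}-\eps_j)/4$.
\end{lemma}

\begin{proof}
Drop the index $j$. Tracing out one copy and using convexity gives $\|\Phi(\sigma)-\one/d\|_1\leq\eps$ for all states $\sigma$. Since $T$ preserves Hermiticity, it has a traceless Hermitian eigenvector with eigenvalue $\lambda^2$. Scale it to the form $X=\sigma_+-\sigma_-$, with states $\sigma_\pm$ of orthogonal support. The channel $\Phi^\dagger$ contracts the trace norm, so $2\lambda^2=\|T(X)\|_1\leq\|\Phi(X)\|_1\leq2\eps$.

Next, $\nu(r)$ is non-increasing in $r$, and $\langle\psi,T(\psi)\rangle$ is the mean kernel of the ensemble $u\psi u^\dagger$. Proposition~\ref{prop:global}, applied to the block, gives
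\begin{equation}
\nu(1)^2\leq\beta+\frac{\beta\eps}{2}+\frac{\eps^2}{4}=1-\Big(1+\frac\eps2\Big)\frac{\eps^{\max}-\eps}{2}\leq1-\frac{\eps^{\max}-\eps}{2}.
\end{equation}
The claim follows from $\sqrt{1-t}\leq1-t/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\bar\rho_l$ be the mean state after $l$ layers, and let $p_l=\Tr[\bar\rho_l^2]$. Then $\E[\kF]=p_L$, and independence of the gates gives $\bar\rho_l=\WC_l\circ(\bigotimes_j\Phi_j)(\bar\rho_{l-1})$. Put $T=\bigotimes_jT_j$ and $\Gamma=\prod_jg_j(r)$. We have
\begin{equation}\label{eq:nash}
p_l\leq\langle\bar\rho_{l-1},T(\bar\rho_{l-1})\rangle
\leq p_{l-1}^{1-1/r}\,\langle\bar\rho_{l-1},T^r(\bar\rho_{l-1})\rangle^{1/r}
\leq p_{l-1}^{1-1/r}\,\Gamma^{1/r}.
\end{equation}
The first inequality holds because unital channels do not increase purity. The second is H\"older's inequality in an orthonormal eigenbasis of $T\succeq0$. The third is Supplemental Lemma~\ref{lem:layer}. Since $p_0\leq1$, induction gives $p_l\leq\Gamma^{1-(1-1/r)^l}$ for $l\geq1$, which proves Eq.~\eqref{eq:main}.

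For the first bound in Eq.~\eqref{eq:eps}, take $r=L$. We have $\Gamma\leq1$ and $1-(1-1/L)^L\geq1-1/e$, while entry (b) and Supplemental Lemma~\ref{lem:eps} give $g_j(L)\leq1/d_j+\eps_j^L$. For the second bound, take $r=1$. Entry (a) and the same lemma give $g_j(1)\leq1-(\eps_j^{\max}-\eps_j)/12$.
\end{proof}

\subsection{Extensions of Theorem~\ref{thm:local}}\label{app:ext}

\underline{Conditional independence:} Suppose that the model of Eq.~\eqref{eq:model} holds conditionally on a variable $z$, on which $\rho_0$, the entanglers and the gate distributions may depend. Let $\bar\rho_z$ be the conditional mean state and $G(z)$ the conditional bound. By convexity,
\begin{equation}\label{eq:latent}
\E[\kF]=\|\E_z\bar\rho_z\|_2^2\leq\E_z\|\bar\rho_z\|_2^2\leq\E_z[G(z)].
\end{equation}

\underline{Hardware efficient embedding:} The chain of controlled-$Z$ gates is its own inverse and conjugates $X_k$ to $J_k=Z_{k-1}X_kZ_{k+1}$, with missing neighbours omitted. Two consecutive layers therefore equal
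\begin{equation}
\prod_ke^{-ix_{2l,k}J_k/2}\ \prod_ke^{-ix_{2l-1,k}X_k/2},
\end{equation}
and the factors within each product commute. On the block $\{3j-2,3j-1,3j\}$, take as the encoding gate the rotation about $X_{3j}$ followed by the rotation about $J_{3j-1}$. Leftover qubits carry the identity gate. Let $z$ collect all other features, and absorb their rotations into $\rho_0$ and the entanglers.

The two chosen generators anticommute, so they are jointly unitarily equivalent to $X\otimes\one$ and $Z\otimes\one$. In this basis $T_j=T_0\otimes\id$, where $T_0$ multiplies $X,Y,Z$ by $c^2,c^4,c^2$. Supplemental Lemma~\ref{lem:tensor} gives $\nu_j(3L)\leq F(T_0^{3L})=(1+c^{6L})/2$. Entry (a) with $r=L$ and Eq.~\eqref{eq:latent} now prove Eq.~\eqref{eq:hee}.

\underline{Identical blocks:} We have $T_j^r=\Omega^\dagger\Omega$, where $\Omega$ is the alternating composition of $r$ channels $\Phi_j$ and $\Phi_j^\dagger$, with $\Phi_j$ applied first. If all blocks are alike, Eq.~\eqref{eq:weak} from Ref.~\cite{pairing} allows us to take $\Gamma=\nu_1(r)^{m/2}$ in Eq.~\eqref{eq:nash}. This gives $\E[\kF]\leq\nu_1(L)^{(1-1/e)m/2}$. None of our numbered results uses Eq.~\eqref{eq:weak}.

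\subsection{Proof of Corollary~\ref{cor:iff}}

\begin{proof}
(1) If $\eps_1<\eps_1^{\max}$, apply the second bound of Eq.~\eqref{eq:eps}. Otherwise, by the remark after Eq.~\eqref{eq:overlap}, there are pure states $\psi,\psi'$ with $u\psi u^\dagger=\psi'$ almost surely. There is also a pure state $\chi$ for which $u\chi u^\dagger$ is not constant, because two unitaries that act alike on all states agree up to a phase.

Choose $\rho_0$ and unitary entanglers so that every gate receives $\psi$, except the last gate on block $1$, which receives $\chi$. Then $\kF$ is the kernel of the ensemble $u\chi u^\dagger$, and its distribution does not depend on $n$. The support of this distribution contains $1$ and a smaller number. Hence Eq.~\eqref{eq:conc} cannot hold with $G\to0$, however $\mu$ is chosen.

(2) Take $r=L$ in Theorem~\ref{thm:local}. Entry (a) gives $g_j(L)\leq1-(1-\nu_j(L))/3$, and $(1-1/e)/3>1/5$. This proves the upper bound. With trivial entanglers and an optimal product input, $\E[\kF]=\prod_j\nu_j(L)$, since $\|\Phi_j^L(\psi)\|_2^2=\langle\psi,T_j^L(\psi)\rangle$. Each factor is a purity, so it lies in $[2^{-b},1]$. On this interval, convexity gives $-\ln\nu\leq(1-\nu)\,b\ln2/(1-2^{-b})\leq2b(1-\nu)$.
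\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}: Optimality of the exponent}\label{app:sharp}

\begin{proof}
\underline{The gate:} Let $b=rk$ for a large integer $k$. Draw $2^k$ independent uniform Pauli strings $Q_i$ on $b$ qubits, and let $u$ be uniform on this list. Each Pauli string $P\neq\one$ is an eigenvector of $\Phi$, and its eigenvalue is an average of $2^k$ independent uniform signs. By Hoeffding's inequality and a union bound, the probability that $\lambda^2>6b\,2^{-k}$ is at most $2\cdot4^be^{-3b}<1$. Fix a list with $\lambda^2\leq6b\,2^{-k}$. For $k$ large enough,
\begin{equation}\label{eq:bias}
g_j(r)\leq2^{-b}+\lambda^{2r}\leq\big(1+(6b)^r\big)2^{-b}\leq2^{-(1-\theta)b}.
\end{equation}
This proves the first item.

\underline{The entanglers:} Start from $|0\rangle^{\otimes n}$. Put $m_0=m$ and $m_{l+1}=m_l(1-1/r)$, which is an integer for $l<L$. We arrange that after $l$ layers, for every input, the state is a computational basis state whose last $m_l$ blocks are zero.

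Suppose this holds for some $l<L$. Pauli gates map basis states to basis states, up to phases. They map each zero block into a fixed set of at most $2^k$ strings. Choose a permutation of $\{0,1\}^b$ that sends this set to strings ending in $b-k$ zeros, and apply it to each of the last $m_l$ blocks. This produces $m_l(b-k)=m_{l+1}b$ zeros at known positions. Swap them to the end. These two steps define $\WC_{l+1}$ and use $O(n)$ gates of bounded size.

The final state is one of at most $2^{n-bm_L}=2^{\alpha n}$ basis states. Thus $\kF\in\{0,1\}$, and by Cauchy--Schwarz the collision probability $p=\Pr[\kF=1]$ is at least $2^{-\alpha n}$. This proves the second item.

\underline{Consequences:} By Theorem~\ref{thm:local}, $p<1/2$ for large $n$, and then $\Pr[|\kF-\E\kF|\geq1/2]=\E[\kF]=p$. Given $\alpha'>\alpha$, choose $\theta$ with $(1-\theta)\alpha'>\alpha$. For large $n$ we get $p>4[\prod_jg_j(r)]^{\alpha'}$, so both bounds fail with $\alpha'$ in place of $\alpha$. Finally, without entanglers each block has mean kernel at most $2^{-b}+\lambda^{2L}$. For $r=L$, Eq.~\eqref{eq:bias} gives $\E[\kF]\leq2^{-(1-\theta)n}$.
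\end{proof}

\section{Proof of Theorem~\ref{thm:reupload}: Re-uploading-induced concentration}\label{app:reupload}

\begin{proof}
\underline{Reduction to a noisy circuit:} The kernel has degree two in each frame and degree two in its conjugate, so we may take the frames to be Haar distributed. Put $R_{lj}=A_{lj}u_j(x')B_{lj}$ and $v_j=u_j(x')^\dagger u_j(x)$. The variables $R_{lj}$ and $B_{lj}$ are all independent and Haar distributed, and
\begin{equation}
A_{lj}u_j(x)B_{lj}=R_{lj}\,B_{lj}^\dagger v_jB_{lj}.
\end{equation}
Given the $R_{lj}$, the state $\rho(x')$ is fixed. Averaged over $B_{lj}$, conjugation by $B_{lj}^\dagger v_jB_{lj}$ is a depolarizing channel, by Schur's lemma. Its trace as a superoperator is $|\Tr v_j|^2$, so it equals $\DC_{q_j}$.

For $y\in\{x,x'\}$, let $\sigma_y=W_0(y)\rho_0W_0(y)^\dagger$. Let $\VC_l^y$ be conjugation by $W_l(y)R_l$, where $R_l=\bigotimes_jR_{lj}$. For a real function $f$ on Pauli strings, let $\MC_f$ multiply each string $P$ by $f(P)$. Then $\bigotimes_j\DC_{q_j}=\MC_q$, where $q(P)$ is the product of $q_j$ over the blocks on which $P$ is not the identity. Define
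\begin{equation}
Z_{y,y'}(f_1,\dots,f_L)=\E_R\big\langle\VC_L^{y'}\cdots\VC_1^{y'}(\sigma_{y'}),\ \VC_L^y\MC_{f_L}\cdots\VC_1^y\MC_{f_1}(\sigma_y)\big\rangle .
\end{equation}
We have shown that $\E_{A,B}[\kF(x,x')]=Z_{x,x'}(q,\dots,q)$.

\underline{Expansion in Pauli paths:} Normalize the Pauli strings to an orthonormal basis. For a path $\bP=(P_1,\dots,P_{L+1})$, define the real number
\begin{equation}
a_y(\bP)=\langle P_1,\sigma_y\rangle\prod_{l=1}^L\langle P_{l+1},\VC_l^y(P_l)\rangle .
\end{equation}
Expanding $Z_{y,y'}$ gives a sum over pairs $\bP,\bP'$ with $P_{L+1}=P'_{L+1}$. Suppose $P_l\neq P_l'$ for some $l\leq L$, and choose a Pauli unitary $Q$ that commutes with exactly one of them. Replacing $R_l$ by $R_lQ$ preserves its distribution and reverses the sign of $a_y(\bP)a_{y'}(\bP')$. Such terms average to zero, so
\begin{equation}\label{eq:paths}
Z_{y,y'}(f_1,\dots,f_L)=\sum_{\bP}\E_R[a_y(\bP)a_{y'}(\bP)]\prod_{l=1}^Lf_l(P_l).
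\end{equation}

\underline{Upper bound:} Put $\pi_y(\bP)=\E_R[a_y(\bP)^2]\geq0$. From $|a_xa_{x'}|\leq(a_x^2+a_{x'}^2)/2$ and H\"older's inequality with $L$ factors,
\begin{equation}
Z_{x,x'}(q,\dots,q)\leq\max_y\sum_{\bP}\pi_y(\bP)\prod_{l=1}^L|q(P_l)|
\leq\max_y\prod_{l=1}^L\Big(\sum_{\bP}\pi_y(\bP)|q(P_l)|^L\Big)^{1/L}.
\end{equation}
Now use Eq.~\eqref{eq:paths} with $y'=y$, with $f_l=|q|^L$, and with all other multipliers equal to $1$. The unitaries applied after $\MC_{f_l}$ cancel. With the state $\tau_l=\VC_{l-1}^y\cdots\VC_1^y(\sigma_y)$, we obtain
\begin{equation}
\sum_{\bP}\pi_y(\bP)|q(P_l)|^L=\E_R\Big\langle\tau_l,\Big(\bigotimes_j\DC_{|q_j|^L}\Big)(\tau_l)\Big\rangle
\leq\prod_j\Big[\frac1{d_j}+\Big(1-\frac1{d_j}\Big)|q_j|^L\Big],
\end{equation}
where the inequality follows from Eq.~\eqref{eq:mixed} and Supplemental Lemma~\ref{lem:tensor}. This proves Eq.~\eqref{eq:exact}.

\underline{Equality:} Let all $W_l=\one$ and $\rho_0=\bigotimes_j\psi_j$. Depolarizing channels commute with unitary conjugations on their block. The mean kernel is therefore $\prod_j\langle\psi_j,\DC_{q_j^L}(\psi_j)\rangle$, which is the right side of Eq.~\eqref{eq:exact} when all $q_j\geq0$.

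\underline{Lower bound:} If the $W_l$ are data independent, then $a_x=a_{x'}$. When all $q_j\geq0$, every term of $Z_{x,x'}(q,\dots,q)$ in Eq.~\eqref{eq:paths} is non-negative, and the all-identity path contributes $2^{-n}$. Also, $\DC_{q_j}$ is a mixture of Pauli conjugations in which the identity has weight $q_j+(1-q_j)/d_j^2=|\Tr v_j|^2/d_j^2$. When the identity is chosen everywhere, the two pure states coincide. All other choices contribute non-negative overlaps. This proves Eq.~\eqref{eq:lower}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:band}}

\begin{proof}
Here $q_k=1-\frac43\sin^2(t_k/2)$. For $|t|\leq\pi/2$ we have $2t^2/\pi^2\leq\sin^2(t/2)\leq\frac12$, so $0\leq q_k\leq e^{-t_k^2/4}$. With $h=\min\{1,Lt_k^2\}$, convexity gives
\begin{equation}
\frac{1+q_k^L}{2}\leq\frac{1+e^{-h/4}}{2}\leq1-\frac{1-e^{-1/4}}{2}\,h\leq e^{-h/10}.
\end{equation}
The upper bound follows from Eq.~\eqref{eq:exact}. Since $1-a\geq e^{-2a}$ for $0\leq a\leq\frac12$, we also have $|\Tr v_k/2|^2=1-\sin^2(t_k/2)\geq e^{-t_k^2/2}$. The lower bound follows from Eq.~\eqref{eq:lower}.
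\end{proof}

\end{document}
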